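# Exact Minimax Asymptotics in $L_1(\mathbb R^d)$ for Testing Symmetry against Hölder Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract:** We test whether a density on $\mathbb R^d$ is symmetric about the origin. Under the alternative, its odd part lies in a Hölder ball of known order $s$ and radius and has $L_1$ norm at least $\varepsilon_n\to0$. Its even part is a fixed density $q$, which is bounded, almost everywhere continuous and satisfies a tail condition. For all $s>0$ and $d\ge1$ we find the exact minimax separation constant. We also find the exact minimax error exponents in the three moderate deviation zones where $n\varepsilon_n^{2+d/s}$ tends to zero, to a positive number, or to infinity. In the first two zones the answers are given by variational formulas. The parametric exponent is attainable only in the third zone, and there the $L_1$ kernel test attains it when $q$ has bounded support. All tests keep their level in finite samples under every symmetric density.

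**Keywords:** symmetry test; minimax testing; exact constant; moderate deviations; kernel density estimator

**2020 Mathematics Subject Classification:** 62G10; 62C20; 60F10

## §1. Introduction and Main Results

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$. A natural statistic for the hypothesis $f(x)=f(-x)$ is

$$D_n=\|f_n(\cdot)-f_n(-\cdot)\|_1,\qquad f_n(x)=\frac1{na_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{a_n}\Big),$$

where $K$ is a kernel and $a_n\to0$. We write $\|g\|_p=(\int|g|^p)^{1/p}$ for all $p>0$.

He and Gao [1] studied the deviations of the corresponding supremum statistic. Following Gao [2], Xu, Ding and Zhou [3] proved a moderate deviation principle for $(n/b_n)D_n$, with $f_n$ centred at its mean. The speed is $b_n^2/n$ and the rate function is $\lambda^2/8$. Besides regularity and moment conditions, they require $\sqrt n\ll b_n\ll n$ and

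$$\text{(BC)}\qquad n/(b_n^2a_n^d)\to0 .$$

Such a theorem calibrates one test. It leaves open how small the errors of the best test are, and when the kernel test is the best one. We address these questions for Hölder alternatives.

Minimax rates for $L_1$ separation go back to Ingster [4]. For goodness of fit, Balakrishnan and Wasserman [5] and Chhor and Carpentier [6] showed how the rate depends on the null density, through a truncated form of the functional $\|q\|_\gamma$ below. Kim [7] studies minimax rates with prescribed error probabilities. These results hold up to constant factors. Exact asymptotics are known for $L_2$ separation over ellipsoids, including moderate deviations (Ermakov [8,9]). They are also known for coordinatewise constraints in sequence space (Ingster and Suslina [10]), for the supremum norm (Lepski and Tsybakov [11]), and for uniformity on a finite alphabet (Gupta and Price [12]). The Hölder ball and the $L_1$ norm have no common coordinatewise description. To our knowledge, no exact constant was known for this pair in any of the standard models.

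Fix $s,L>0$. Put $l=\lceil s\rceil-1$, $\delta=d/s$, $\gamma=2/(3+\delta)$, and

$$[g]_s=\max_{|\mathbf j|=l}\ \sup_{x\ne y}\frac{|\partial^{\mathbf j}g(x)-\partial^{\mathbf j}g(y)|}{|x-y|^{s-l}} .$$

Write $f=q+g$ with $q$ even and $g$ odd, so that $\|f(\cdot)-f(-\cdot)\|_1=2\|g\|_1$. We use one condition.

(A) The symmetric density $q$ is continuous almost everywhere. Moreover $q\le q_*$ for a positive function $q_*$ that is constant on each cube $z+[0,1)^d$, $z\in\mathbb Z^d$, and satisfies $\int q_*^\gamma<\infty$.

Such a $q_*$ exists if $q(x)\le C(1+|x|)^{-p}$ with $p>d/\gamma$. Define

$$\mathcal G(\varepsilon)=\{g\text{ odd}:\ |g|\le q,\ [g]_s\le L,\ \|g\|_1\ge\varepsilon\},\qquad \beta_n(\alpha,\varepsilon)=\inf_\phi\sup_{g\in\mathcal G(\varepsilon)}\mathsf E_g(1-\phi).$$

Here $\mathsf E_g$ refers to the density $q+g$. The infimum is over randomized tests whose level is at most $\alpha$ under **every** symmetric density.

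Consider stationary random fields $G$ on $\mathbb R^d$ with $[G]_s\le1$ almost surely and $\mathsf EG(0)^2<\infty$. Write $R_G(z)=\mathsf E[G(0)G(z)]$, and set

$$\kappa=\kappa(s,d)=\inf\Big\{\int_{\mathbb R^d}R_G(z)^2\,\mathrm dz:\ \mathsf E|G(0)|\ge1\Big\}.\tag{1}$$

For a sequence $\varepsilon_n>0$ put

$$h_n=\Big(\frac{\varepsilon_n}L\Big)^{1/s},\qquad k_n=\frac1{2h_n^d},\qquad \tau_n=\frac{n\varepsilon_n^2}{k_n},\qquad u_n=\frac{\sqrt\kappa\;n\varepsilon_n^2h_n^{d/2}}{\|q\|_\gamma}.$$

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 1** We have $0<\kappa<\infty$. If (A) holds, $0<\alpha<1$ and $u_n\to u\in(0,\infty)$, then

$$\lim_{n\to\infty}\beta_n(\alpha,\varepsilon_n)=\Phi(z_\alpha-u).$$

**Remark 2** For $\alpha,\beta>0$ with $\alpha+\beta<1$, the smallest separation that allows errors $\alpha$ and $\beta$ is therefore

$$(1+o(1))\,L^{d/(4s+d)}\Big(\frac{(z_\alpha+z_\beta)\|q\|_\gamma}{\sqrt\kappa\;n}\Big)^{2s/(4s+d)}.$$

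We have no closed form for $\kappa$, but (1) gives bounds. For example, $6\pi/5^{3/2}\le\kappa(1,1)\le1208/315$. For the upper bound, take adjacent tents of height 2 and base 4, with independent signs and a uniform shift. For the lower bound, the spectral density $S$ satisfies $\int(5-\xi^2)_+S(\xi)\mathrm d\xi\ge4$, and one applies the Cauchy–Schwarz inequality.

One more function is needed for moderate deviations. For an integer $T\ge1$, let $\Delta_T=[0,T]^d$, and let $\mathcal H_T$ be the set of functions on $\Delta_T$ with $[G]_s\le1$. Let $W$ be standard Gaussian white noise. For $v,\lambda,\rho>0$ and a finitely supported probability $\pi$ on $\mathcal H_T$, write

$$\Lambda_G=\exp\Big(\frac1{\sqrt v}\int G\,\mathrm dW-\frac{\|G\|_2^2}{2v}\Big),\qquad Z_\pi=\sum_G\pi(G)e^{\lambda\|G\|_1}\Lambda_G,$$

$$\Psi_T(v,\lambda,\rho)=\frac{1+\rho}{T^d}\sup_\pi\ln\mathsf EZ_\pi^{1/(1+\rho)},\qquad \Psi=\lim_{T\to\infty}\Psi_T .\tag{2}$$

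The limit exists and is finite by Lemma 10. Set

$$I(\tau,r)=\sup_{\lambda,\rho>0}\Big[\lambda-\rho r-\int_{\{q>0\}}\Psi\big(q(x)/\tau,\lambda,\rho\big)\mathrm dx\Big]_+ .\tag{3}$$

**Theorem 3** Assume (A) and $\varepsilon_n\to0$. Let $0<t<1$ and $r>0$, and write $\beta_n=\beta_n(\alpha_n,\varepsilon_n)$.

(i) If $\tau_n\to0$, $u_n\to\infty$ and $\ln\alpha_n\sim-t^2u_n^2/2$, then

$$\ln\beta_n\sim-(1-t)^2u_n^2/2 .$$

(ii) If $\tau_n\to\tau\in(0,\infty)$ and $\ln\alpha_n\sim-rk_n$, then

$$k_n^{-1}\ln\beta_n\to-I(\tau,r).$$

Moreover $I(\tau,r)>0$ for small $r$, and $I(\tau,r)<(\sqrt{\tau/2}-\sqrt r)^2$ for all $r<\tau/2$.

(iii) If $\tau_n\to\infty$ and $\ln\alpha_n\sim-t^2n\varepsilon_n^2/2$, then

$$\ln\beta_n\sim-(1-t)^2n\varepsilon_n^2/2 .\tag{4}$$

We call (4) the parametric exponent. It is what the rate $\lambda^2/8$ suggests for a threshold $2t\varepsilon_n$ and a signal $2\varepsilon_n$. Take $b_n=n\varepsilon_n$. A bandwidth $a_n=o(h_n)$ satisfying (BC) exists exactly when $\tau_n\to\infty$. The next theorem shows that this restriction belongs to the testing problem itself.

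**Theorem 4** Assume (A), $\varepsilon_n\to0$, $n\varepsilon_n^2\to\infty$, and $\ln\alpha_n\sim-t^2n\varepsilon_n^2/2$ with $0<t<1$.

(i) Relation (4) holds if and only if $\tau_n\to\infty$.

(ii) Let $q$ have bounded support, and let $K$ be a bounded even density with bounded support. Suppose that $a_n=o(h_n)$ and that (BC) holds with $b_n=n\varepsilon_n$. Reject when $D_n$ exceeds its conditional $(1-\alpha_n)$-quantile under random sign changes of the observations. This test has level at most $\alpha_n$, and its largest type II error over $\mathcal G(\varepsilon_n)$ satisfies (4).

**Remark 5** The tests use $s$, $L$ and $\varepsilon_n$, and their level never depends on knowing $q$. The test for Theorem 1 is tuned with a step approximation of $q$. In each part of Theorem 3, one sequence of tests attains the exponent for every $q$ satisfying (A) with a given $q_*$. This is shown at the end of §3.

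## §2. Proof of Theorem 1

The lower bound uses a product prior. The upper bound uses a quadratic statistic whose kernel solves the dual extremal problem. This plan is Ingster's [4,10]. In place of coordinates we use large spatial blocks, and we show that the boundary conditions on a block do not matter, as in a thermodynamic limit [13].

We drop the index from $\varepsilon_n,h_n,k_n$. The symbols $O$ and $o$ refer to $n\to\infty$ with all auxiliary parameters fixed, uniformly in $g$ and in the block. Constants $C$ in terms $C\eta$ do not depend on $\eta$ or on the parameters chosen with it.

**The Poisson model.** Let $\mathbb H=\{x:x_1>0\}$, and write $X_i=\sigma_iY_i$ with $Y_i\in\mathbb H$ and $\sigma_i=\pm1$. Under any symmetric density, the signs are independent and fair given the $Y_i$. With a Poisson sample size of mean $n$, the pairs $(Y_i,\sigma_i)$ form a Poisson process of intensity $n(q(y)+\sigma g(y))$.

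It suffices to prove Theorems 1 and 3 in this model, for real $n\to\infty$. Indeed, compare sample size $n$ with Poisson sizes of means $n(1\pm\sqrt\varepsilon)$, and accept whenever too few observations are available. The level does not increase. The type II error increases by at most $e^{-cn\varepsilon}$, which is negligible because all exponents in question are $O(n\varepsilon^2)$.

For lower bounds we impose the level only at $g=0$. We may also replace $q$ by any smaller function that dominates $|g|$ for the alternatives used, since the missing points can be simulated without knowing $g$.

Call $G\in C^l(\mathbb R^d)$ *anchored* in a cube $B$ if it vanishes off $B$, $[G]_s\le1$, and

$$|\partial^{\mathbf j}G(x)|\le\tfrac12\operatorname{dist}(x,B^c)^{s-l}\qquad(|\mathbf j|=l).$$

Translation, reflection, change of sign and the scaling $G\mapsto a^sG(\cdot/a)$ preserve this property, with the cube transformed accordingly. Let $\mathcal H_T^0\subset\mathcal H_T$ be the uniformly bounded set of functions anchored in $\Delta_T$.

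**Lemma 6** (i) Let $B$ be a cube of side $a$, and let $\bar G$ be the step function of averages of $G$ over its $(l+1)^d$ congruent subcubes. Then

$$\max_{|\mathbf j|\le l}a^{|\mathbf j|}\sup_B|\partial^{\mathbf j}G|\le C\Big(\frac1{|B|}\int_B|\bar G|+[G]_sa^s\Big).\tag{5}$$

(ii) A locally finite sum of functions anchored in cubes with disjoint interiors has seminorm at most 1.

(iii) For $0<\eta<1$ there are $c>0$ and a smooth $\chi:\mathbb R^d\to[0,1]$ with the following properties. For all $T$ and $G\in\mathcal H_T$, with $\chi_T=\chi(\cdot/T)$,

$$\|\chi_TG\|_1\ge\|G\|_1-\eta T^{d/2}\|G\|_2,$$

and $\chi_TG\in\mathcal H_T^0$ whenever $\|G\|_1\le cT^{d+s}$.

**Proof** (i) A polynomial of degree at most $l$ in one variable is zero if its integrals over $l+1$ adjacent intervals vanish. By taking tensor products, $P\mapsto\int_B|\bar P|$ is a norm on the polynomials of degree at most $l$ in $d$ variables. Apply equivalence of norms to a Taylor polynomial of $G$, and rescale.

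(ii) If $x,y$ do not lie in a common cube, each derivative of order $l$ is at most $|x-y|^{s-l}/2$ in absolute value at both points.

(iii) Choose $\chi$ with compact support in the open unit cube, $0\le\chi\le1-\eta/2$, and $\int_{\Delta_1}(1-\chi)^2\le\eta^2$. The first claim is the Cauchy–Schwarz inequality. For the second, scale to $T=1$. By (5) and the Arzelà–Ascoli theorem, $\|G\|_{C^l}\to0$ as $\|G\|_1\to0$ in $\mathcal H_1$. Leibniz's rule gives $[\chi G]_s\le1-\eta/2+C_\chi\|G\|_{C^l}$. The distance condition also holds for small $\|G\|_{C^l}$, because $\chi$ vanishes near the boundary. □

Let $\Pi$ be the averaging projection for the grid of side $1/(l+1)$ in $\Delta_T$. Its rank is $(l+1)^dT^d$, and (5) gives

$$\|G\|_2^2\le C(\|\Pi G\|_2^2+T^d),\qquad G\in\mathcal H_T.\tag{6}$$

For a probability $\pi$ on $\mathcal H_T$ with $\mathsf E_\pi\|G\|_2^2<\infty$, put $m(\pi)=T^{-d}\mathsf E_\pi\|G\|_1$ and $R_\pi(x,y)=\mathsf E_\pi[G(x)G(y)]$. Let $\lambda_0=(4+\delta)\kappa/2$.

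**Lemma 7** We have $0<\kappa<\infty$. For each $\eta>0$ and all large $T$, the following hold.

(i) Some probability $\pi$ on $\mathcal H_T^0$, invariant under $G\mapsto-G$, has $m(\pi)>1$ and $\kappa\le T^{-d}\|R_\pi\|_2^2\le\kappa+\eta$.

(ii) Some continuous positive semidefinite kernel $\Gamma\ne0$ on $\Delta_T^2$ satisfies

$$\langle\Gamma G,G\rangle-\tfrac12\|\Gamma\|_2^2\ge\lambda_0\|G\|_1-T^d(\lambda_0-\kappa/2+\eta),\qquad G\in\mathcal H_T.\tag{7}$$

**Proof** A stationary field satisfies $\mathsf E(\int_AG)^2\le|A|^{3/2}\|R_G\|_2$. So (5), on a small cube, shows that $\kappa>0$. By scaling, $\|R_G\|_2^2\ge\kappa(\mathsf E|G(0)|)^{4+\delta}$.

Given $\pi$ on $\mathcal H_T^0$, tile $\mathbb R^d$ with independent copies of $G$ multiplied by independent fair signs, and apply a uniform shift. The resulting field is stationary and has seminorm at most 1. Its covariance is $T^{-d}\int R_\pi(x,x+z)\mathrm dx$. The Cauchy–Schwarz inequality gives $\kappa<\infty$ and

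$$T^{-d}\|R_\pi\|_2^2\ge\kappa\,m(\pi)^{4+\delta}\qquad\text{for }\pi\text{ on }\mathcal H_T^0.\tag{8}$$

Next let $\pi$ on $\mathcal H_T$ satisfy $\|R_\pi\|_2^2\le C_0T^d$. Since $\mathsf E_\pi\|\Pi G\|_2^2=\operatorname{tr}(\Pi R_\pi)\le CT^{d/2}\|R_\pi\|_2$, (6) gives $\mathsf E_\pi\|G\|_2^2\le C_1T^d$. Use Lemma 6(iii) with a parameter $\eta_1$, and let $\pi'$ be the law of $\chi_TG\,1\{\|G\|_1\le cT^{d+s}\}$. The indicator decreases $R_\pi$ in the positive semidefinite order. Multiplication by $\chi_T$ then decreases the absolute value of the kernel pointwise. Hence $\pi'$ is carried by $\mathcal H_T^0$, and

$$\|R_{\pi'}\|_2\le\|R_\pi\|_2,\qquad m(\pi')\ge m(\pi)-\eta_1\sqrt{C_1}-C_1/(cT^s).\tag{9}$$

The loss in $m$ is arbitrarily small if $\eta_1$ is small and then $T$ is large.

For (i), take a stationary field with $\mathsf E|G(0)|>1$ and $\|R_G\|_2^2<\kappa+\eta$. Restrict it to $\Delta_T$, apply (9), and multiply by a fair sign. The lower inequality follows from (8).

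For (ii), let $w_T$ be the supremum of $\lambda_0T^dm(\pi)-\frac12\|R_\pi\|_2^2$ over $\pi$ on $\mathcal H_T$. The trace bound gives $m(\pi)^2\le C(1+T^{-d/2}\|R_\pi\|_2)$. So every $\pi$ with a nonnegative value has $\|R_\pi\|_2^2\le C_0T^d$, with $C_0$ independent of $T$. By (8) and (9), for large $T$,

$$T^{-d}w_T\le\sup_{m\ge0}\big(\lambda_0m-\kappa m^{4+\delta}/2\big)+\eta=\lambda_0-\kappa/2+\eta .$$

Fix such a $T$. Along a maximizing sequence the kernels are bounded and equicontinuous, by (5). Pass to a subsequence with $R_\pi\to\Gamma$ uniformly and $m(\pi)\to m_*$. Compare $w_T$ with the value of $(1-y)\pi+y\delta_G$, take the limit, and differentiate at $y=0$. This gives

$$\lambda_0(\|G\|_1-T^dm_*)\le\langle\Gamma G,G\rangle-\|\Gamma\|_2^2 .$$

Since $w_T=\lambda_0T^dm_*-\frac12\|\Gamma\|_2^2$, we obtain (7). Taking $G$ to be a large constant shows that $\Gamma\ne0$. □

The next lemma records standard changes of measure. All laws in it depend on $n$.

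**Lemma 8** Let $\phi$ be a test with $\mathsf E_{P_0}\phi\le\alpha_n$.

(i) Let $P,Q$ be joint laws of a parameter and the data, and let $Q'$ be the data marginal of $Q$. Suppose that $Q(\Omega_n)\to1$, and that $\mathrm dQ'/\mathrm dP_0\le o(1/\alpha_n)$ and $\mathrm dQ/\mathrm dP\le M_n$ on $\Omega_n$. Then $\mathsf E_P[(1-\phi)1_{\Omega_n}]\ge(1-o(1))/M_n$.

(ii) Suppose that $\Lambda=\mathrm dP_1/\mathrm dP_0$ satisfies

$$\ln\mathsf E_{P_0}\Lambda^\theta\sim-\theta(1-\theta)\bar u_n^2/2\qquad(0<\theta<1).\tag{10}$$

If $\bar u_n\to\bar u\in(0,\infty)$ and $\alpha_n=\alpha$, then $\liminf\mathsf E_{P_1}(1-\phi)\ge\Phi(z_\alpha-\bar u)$. If $\bar u_n\to\infty$ and $\ln\alpha_n\sim-t^2\bar u_n^2/2$ with $0<t<1$, then $\liminf\bar u_n^{-2}\ln\mathsf E_{P_1}(1-\phi)\ge-(1-t)^2/2$.

**Proof** In (i), the first density bound gives $\mathsf E_Q\phi\to0$, and the second then gives the claim.

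For (ii), let $Q_\theta$ be proportional to $\Lambda^\theta P_0$. In the first case, moment generating functions show that $\ln\Lambda\Rightarrow N(0,\bar u^2)$ under $Q_{1/2}$. The limits under $P_0$ and $P_1$ are therefore $N(\mp\bar u^2/2,\bar u^2)$, and the Neyman–Pearson lemma applies. In the second case, Chernoff's bound gives $\bar u_n^{-2}\ln\Lambda\to\theta-1/2$ in $Q_\theta$-probability. Thus the log densities of $Q_\theta$ relative to $P_0$ and $P_1$, divided by $\bar u_n^2$, tend to $\theta^2/2$ and $(1-\theta)^2/2$. Apply (i) for $\theta<t$, and let $\theta\uparrow t$. □

**Blocks.** Fix a small $\eta>0$ and a number $J_0\ge1$. By (A) and dominated convergence, there are finitely many dyadic cubes $Q_j\subset\overline{\mathbb H}$ with disjoint interiors, and rational numbers $q_j>0$, such that

$$q_j\le q\le(1+\eta)q_j\ \text{ on }Q_j,\qquad \int_{(\mathbb H\cap\{q>0\})\setminus\bigcup Q_j}q_*^\gamma\le\frac{\eta^2}{16J_0}.\tag{11}$$

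We always fill $Q_j$ with a grid of cubes, called *blocks*, whose side is a fixed multiple of $h$. There are $O(k)$ blocks, and the volume left over tends to zero.

When $\tau_n\to0$, we choose the blocks as follows. Take $T$ from Lemma 7, and put

$$S=2\sum_j|Q_j|q_j^\gamma,\qquad p_j=\frac{q_j^\gamma}S,\qquad \omega_j=\frac{\tau_np_j^{2+\delta}}{q_j},\qquad c_n=\frac{k\tau_n^2}{2S^{3+\delta}} .$$

Then $2\sum_jp_j|Q_j|=1$, and $\kappa c_n/u_n^2$ is a constant in $[1,1+C\eta]$. The blocks in $Q_j$ are $B=x_B+hp_j^{1/s}\Delta_T$. On such a block we write

$$g(x_B+hp_j^{1/s}y)=\varepsilon p_jG_B(y).\tag{12}$$

The bound $[g]_s\le L$ on $B$ is equivalent to $G_B\in\mathcal H_T$. Since $q_j^2=(Sp_j)^{3+\delta}$,

$$\tfrac12\omega_j^2T^d=2c_np_j|B|,\qquad \tfrac12\omega_j^2\|G_B\|_1=\frac{2c_n}\varepsilon\int_B|g| .\tag{13}$$

**Proof of Theorem 1, lower bound** The hypothesis implies $\varepsilon\to0$ and $\tau_n\to0$. Until the last step we use only these two facts.

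Draw the $G_B$ independently from the law $\pi$ of Lemma 7(i). Define $g$ by (12), set it to zero elsewhere in $\mathbb H$, and extend it oddly. Then $[g]_s\le L$ by Lemma 6(ii), and $|g|\le q_j$ on $Q_j$ for large $n$. As $m(\pi)>1$, Hoeffding's inequality gives

$$\mathsf P\{g\notin\mathcal G(\varepsilon)\}\le e^{-ck}.\tag{14}$$

Replace $q$ by $q_j$ on $Q_j$. The likelihood ratio of the mixture is a product of independent factors

$$\Lambda_B=\mathsf E_\pi\prod_{Y_i\in B}\big(1+\sigma_ig(Y_i)/q_j\big).$$

For $a=2,3,4$ and independent $G_1,\dots,G_4\sim\pi$, the exponential formula for Poisson processes gives

$$\mathsf E_0\Lambda_B^a=\mathsf E\exp\Big\{\omega_j\sum_{i<i'\le a}\langle G_i,G_{i'}\rangle+1_{\{a=4\}}\,\omega_j\Big(\frac{\varepsilon p_j}{q_j}\Big)^2\int G_1G_2G_3G_4\Big\}.$$

The exponent is $O(\tau_n)$. Its terms are centred and uncorrelated, by the sign invariance of $\pi$. With $\zeta_B=\frac12\omega_j^2\|R_\pi\|_2^2$, we get $\mathsf E_0\Lambda_B^a=1+\binom a2\zeta_B+o(\tau_n^2)$. Therefore

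$$\mathsf E_0(\Lambda_B-1)^2\sim \zeta_B,\qquad \mathsf E_0(\Lambda_B-1)^4=o(\tau_n^2),\qquad \mathsf E_0|\Lambda_B-1|^3=o(\tau_n^2).$$

On $[0,\infty)$, the second order Taylor remainder of $y^\theta$ at 1 is at most $C|y-1|^3$. Hence (10) holds with $\bar u_n^2=\sum_B\zeta_B$. By (13), $\bar u_n/u_n$ tends to a number in $[1,1+C\eta]$. Apply Lemma 8(ii), subtract (14), and let $\eta\to0$. □

For the upper bound we first dispose of alternatives that are concentrated on small sets or far out in the tails. An *e-variable* is a nonnegative, possibly randomized, statistic with mean at most 1 under every symmetric density; see [14] for their use in testing symmetry. Put

$$V_n=k\min(\tau_n,\tau_n^2),\qquad J(g)=\varepsilon^{-2}\int_{\mathbb H}g^2q_*^{-\gamma}.$$

**Lemma 9** Let $\varepsilon\to0$, with $\tau_n$ arbitrary. For large $n$ there is an e-variable $F_n^*$, depending on $q$ only through $q_*$, such that

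$$\ln\mathsf E_g(F_n^*)^{-1}\le V_n\big(C-cJ(g)\big)$$

for all odd $g$ with $|g|\le q$ and $[g]_s\le L$. The positive constants $C,c$ depend only on $s,d,q_*$.

**Proof** Split the process at random into two independent halves. In a cell $A\subset\mathbb H$, each half has mean count $\nu=n\int_Aq$ and mean sign sum $b=n\int_Ag$. Let $S_A$ be the sign sum of the first half. Given $w>0$ with $w(1+\nu)\le1/28$, define $y\in(-1,1)$ by $y/(1-y^2)=wS_A$. Put $F_A=\prod(1+y\sigma_i)$, where the product runs over the points of the second half in $A$. We claim that

$$\ln\mathsf E_gF_A^{-1}\le6w^2\nu^2-wb^2/2 .\tag{15}$$

We may assume $\nu>0$. The exponential formula gives $\mathsf E_g(F_A^{-1}\mid S_A)=\exp\{wS_A(\nu y-b)\}$. Also

$$ywS_A\le\min(|wS_A|,w^2S_A^2)\le3\ln\cosh(wS_A).$$

Thus

$$(\mathsf E_gF_A^{-1})^2\le\mathsf E_g\cosh^{6\nu}(wS_A)\cdot\mathsf E_ge^{-2wbS_A}.$$

Since $\ln\mathsf E_ge^{xS_A}=\nu(\cosh x-1)+b\sinh x$, the second factor is at most $\exp(4\nu w^2b^2-2wb^2)$. For the first, let $R$ be a sum of $N=\lceil6\nu\rceil$ independent fair signs. Then $|wR|\le1$, and

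$$\begin{aligned}\mathsf E_g\cosh^N(wS_A)&=\mathsf E\big[e^{\nu(\cosh wR-1)}\cosh(b\sinh wR)\big]\\&\le\big(\mathsf Ee^{2\nu w^2R^2}\big)^{1/2}\big(\mathsf E\cosh(4bwR)\big)^{1/2}\le e^{Nw^2(2\nu+4b^2)}.\end{aligned}$$

By Jensen's inequality, the resulting bound also holds with $6\nu$ in place of $N$. Hence $\ln\mathsf E_gF_A^{-1}\le6w^2\nu^2-wb^2(1-14w\nu)$, which proves (15).

On each unit lattice cube in $\overline{\mathbb H}$, put $p=(q_*^2/(1\vee\tau_n))^{1/(3+\delta)}$. Then

$$p\le q_*^\gamma,\qquad n^2\varepsilon^4h^dp^{3+\delta}/q_*^2=V_n/2 .\tag{16}$$

Ignore the cube if $q_*\le\varepsilon p$; there $|g|\le\varepsilon p$. Otherwise cut it into congruent cubes of side between $hp^{1/s}/2$ and $hp^{1/s}$, and cut each of these into $(l+1)^d$ cells. Let $\bar g$ be the cell average of $g$, with $\bar g=0$ on ignored cubes. By (5), $J(g)\le CJ(\bar g)+C$.

In a cell $A$ take

$$w=\frac1{56}\min\Big\{\frac1{n|A|q_*},\Big(\frac{\varepsilon p}{q_*}\Big)^2\Big\}.$$

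Then $w(1+\nu)\le1/28$. From (16), $|A|\asymp h^dp^\delta$, $V_n\le n\varepsilon^2$ and $q_*\le Cq_*^\gamma$, we get

$$w^2\nu^2\le CV_n|A|q_*^\gamma,\qquad wb^2\ge c|A|\frac{\bar g^2}{\varepsilon^2}\min\Big\{\frac{n\varepsilon^2}{q_*},\frac{V_n}p\Big\}\ge c'V_n|A|\frac{\bar g^2}{\varepsilon^2q_*^\gamma}.$$

Let $F_n^*=\prod_AF_A$. Only finitely many factors differ from 1. Under symmetry its mean is 1, given the first half and all locations. Independence, (15) and Fatou's lemma finish the proof. □

Now let $g\in\mathcal G(\varepsilon)$ satisfy $J(g)\le J_0$, and take any system of blocks. Call a block *good* if $\sup_B|g|\le M\varepsilon$, and *bad* otherwise. For large $M$, (5) gives $\int_Bg^2\ge cM^2\varepsilon^2|B|$ on bad blocks. For every $D\subset\mathbb H$ we have $\int_D|g|\le\varepsilon(J_0\int_Dq_*^\gamma)^{1/2}$, and $g=0$ where $q=0$. With (11), this shows that for large fixed $M$ and all large $n$,

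$$\sum_{B\text{ bad}}|B|\le\frac{CJ_0}{M^2},\qquad 2\sum_{B\text{ good}}\int_B|g|\ge(1-\eta)\varepsilon .\tag{17}$$

**Proof of Theorem 1, upper bound** Use the blocks of (12). Let $\Gamma_B$ be the kernel $(\varepsilon p_j/q_j)^2\Gamma$, transported to $B^2$, and set

$$U_B=\sum_{i<i':\,Y_i,Y_{i'}\in B}\sigma_i\sigma_{i'}\Gamma_B(Y_i,Y_{i'}),\qquad U=\sum_BU_B .$$

Write $\Sigma_B^2=\frac12\omega_j^2\|\Gamma\|_2^2$ and $\Sigma^2=\sum_B\Sigma_B^2$. By (13), $\Sigma/u_n$ has a positive finite limit.

Under $\mathsf P_g$, the Wiener–Itô decomposition [15, Ch. 12] reads $U_B=\mu_B+U_B'+U_B''$. Here $U_B'$ and $U_B''$ are orthogonal centred integrals of first and second order, and

$$\mu_B=\tfrac12\omega_j^2\langle\Gamma G_B,G_B\rangle\ge0,\qquad \operatorname{Var}U_B'\le(1+\eta)\omega_j^3\|\Gamma G_B\|_2^2=O(\tau_n\mu_B),\tag{18}$$

$$\operatorname{Var}U_B''=2n^2\iint\Gamma_B(x,y)^2q(x)q(y)\,\mathrm dx\,\mathrm dy\in[\Sigma_B^2,(1+\eta)^2\Sigma_B^2].\tag{19}$$

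In (18) we used $\|\Gamma G\|_2^2\le\|\Gamma\|_2\langle\Gamma G,G\rangle$. The variance (19) does not depend on $g$.

The mean count in $B$ is $\nu_B=O(\tau_n/\varepsilon^2)$, and $\Gamma_B=O(\varepsilon^2)$. In the diagram formula for a fourth moment [15, Ch. 12], each term is an integral over two, three or four points. Hence

$$\mathsf E_g(U_B'')^4=O\big(\varepsilon^8(\nu_B^2+\nu_B^4)\big)=o(\tau_n^2).\tag{20}$$

Let $g\in\mathcal G(\varepsilon)$ and $J(g)\le J_0$, and put $\mu=\sum_{B\text{ good}}\mu_B$. Apply (7) to $G_B$ on good blocks and to $0$ on bad blocks. Multiply by $\omega_j^2/2$ and sum. By (13) and (17), $2\mu-\Sigma^2\ge c_n(\kappa-C\eta)$. Since $\mu^2/\Sigma^2\ge2\mu-\Sigma^2$,

$$\mu\ge(1-C\eta)u_n\Sigma .\tag{21}$$

So far only $\varepsilon\to0$ and $\tau_n\to0$ have been used.

Now let $u_n\to u$, so that $k\tau_n^2$ is bounded, and let $\Sigma_0^2$ be the sum of the variances (19). By (20) and Lyapunov's theorem, $\sum_BU_B''/\Sigma_0\Rightarrow N(0,1)$ uniformly in $g$. By (18) and (21), $\sum_BU_B'=o_P(\sum_B\mu_B)$.

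Next, give the observed locations fresh fair signs. The law of the locations does not depend on $g$, and $U_B=U_B''$ when $g=0$. So by (20), the sum of the conditional fourth moments of the $U_B$ tends to zero in mean. The conditional variance of $U$ has mean $\Sigma_0^2$ and variance at most $\sum_B\mathsf E_0U_B^4\to0$. The conditional $(1-\alpha+\eta)$-quantile of $U$ is therefore $z_{\alpha-\eta}\Sigma_0+o_P(1)$.

Reject if $U$ exceeds this quantile or if $F_n^*\ge1/\eta$. The level is at most $\alpha$ under every symmetric density. Since $V_n$ is bounded away from zero, Lemma 9 lets us choose $J_0$, before the cubes $Q_j$, so that the type II error is at most $\eta$ when $J(g)>J_0$. When $J(g)\le J_0$, it is at most $\Phi(z_{\alpha-\eta}-(1-C\eta)u)+o(1)$, by (19) and (21). Let $\eta\to0$. □

## §3. Proof of Theorem 3

The lower bounds come from exponential tilting, as in [16]. The upper bounds multiply e-variables over blocks. In part (ii) each factor comes from a least favourable point of a convex hull, in the spirit of Le Cam [17, Ch. 16].

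In all three parts we construct an e-variable $F_n$ and reject when $\max(F_n,F_n^*)\ge2/\alpha_n$. Here $V_n\to\infty$, and both $|\ln\alpha_n|$ and the claimed exponent are $O(V_n)$. By Lemma 9, we can fix $J_0$ so large that alternatives with $J(g)>J_0$ have a smaller error than claimed. For the remaining $g\in\mathcal G(\varepsilon)$ we have (17), and for every $\rho>0$,

$$\mathsf P_g(\text{accept})\le(2/\alpha_n)^\rho\,\mathsf E_gF_n^{-\rho}.\tag{22}$$

In parts (i) and (iii) we take $\rho=(1-t)/t$. Let $\tilde u_n=u_n$ in (i) and $\tilde u_n=\sqrt n\,\varepsilon$ in (iii). By (22), the upper bound follows, on letting $\eta\to0$, from

$$\ln\mathsf E_gF_n^{-\rho}\le\tilde u_n^2\big[-\rho t+\tfrac12\rho(\rho+1)t^2+C\eta+o(1)\big].\tag{23}$$

**Proof of Theorem 3(i)** *Lower bound:* Use the prior of §2 and the second case of Lemma 8(ii). The error (14) is negligible, because $u_n^2\asymp k\tau_n^2=o(k)$.

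*Upper bound:* Keep the statistics $U_B$, and fix a rational $\xi>0$ with $|\xi\lim(\Sigma/u_n)-t|\le\eta$. Let $N_B$ be the count in $B$, and put

$$N_0=(\sqrt{\tau_n}+\varepsilon)/\varepsilon^2,\qquad F_B=1+\xi U_B1\{N_B\le N_0\},\qquad F_n=\prod_BF_B .$$

Since $\Gamma$ is positive semidefinite, $U_B\ge-O(\varepsilon^2)N_B$. So $F_B\ge1-o(1)$ surely. Under symmetry the $F_B$ are independent with mean 1, given the locations. Thus $F_n$ is an e-variable for large $n$. The sixth factorial moment gives $\mathsf P_g(N_B>N_0)=O(\tau_n^3)$.

For $y\ge-o(1)$ we have $(1+y)^{-\rho}\le1-\rho y+\frac12(1+o(1))\rho(\rho+1)y^2$. This polynomial is positive on all of $\mathbb R$. By (18) and (19),

$$\mathsf E_gF_B^{-\rho}\le1-\rho\xi\mu_B+\tfrac12(1+o(1))\rho(\rho+1)\xi^2\big[(1+\eta)^2\Sigma_B^2+\mu_B^2+O(\tau_n\mu_B)\big]+O(\tau_n^3).$$

We claim that

$$\ln\mathsf E_gF_B^{-\rho}\le-\rho\xi\mu_B1\{B\text{ good}\}+\tfrac12\rho(\rho+1)(1+\eta)^2\xi^2\Sigma_B^2+o(\tau_n^2).$$

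On a good block this holds because $\mu_B=O(\tau_n^2)$. On a bad block with $\mu_B\le1/((\rho+1)\xi)$, the terms containing $\mu_B$ have a nonpositive sum. On any other bad block, Chebyshev's inequality gives $F_B\ge1+1/(2\rho+2)$ with probability $1-o(1)$, so $\mathsf E_gF_B^{-\rho}\le1$. This proves the claim. Summing over the blocks and using (21) gives (23). □

For part (ii), write $\theta=1/(1+\rho)$, and let $\Psi_T^0$ be (2) with $\pi$ restricted to $\mathcal H_T^0$. The point mass at zero shows that $0\le\Psi_T^0\le\Psi_T$.

**Lemma 10** The limit $\Psi$ exists, is finite, and equals $\sup_T\Psi_T^0$. It is lower semicontinuous in $(v,\lambda,\rho)$, and

$$\Psi(v',\lambda/(1+\eta),\rho)\le\Psi(v,\lambda,\rho)\qquad\text{if }v\le v'\le(1+\eta)v,\tag{24}$$

$$\Psi(v,\lambda,\rho)>\lambda^2v(1+\rho)/(2\rho).\tag{25}$$

**Proof** If $F>0$ and $\mathsf EF=1$, Hölder's inequality gives $\mathsf EZ^\theta\le(\mathsf E[ZF^{-\rho}])^\theta$ for $Z\ge0$. Take

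$$F=\prod_A2^{-1/2}\exp\{W(A)^2/(4|A|)\},$$

where $A$ runs over the cells of $\Pi$. A Gaussian integration and (6) give

$$\lambda\|G\|_1+\ln\mathsf E[\Lambda_GF^{-\rho}]\le\lambda T^{d/2}\|G\|_2-c\|G\|_2^2+CT^d,$$

with constants independent of $T$. So $\Psi_T$ is bounded in $T$. Moreover the right side is negative when $\|G\|_2^2>C_1T^d$, for a suitable $C_1$.

Write $Z_\pi=Z'+Z''$, where $Z''$ collects the terms with $\|G\|_2^2>C_1T^d$. Then $\mathsf E(Z'')^\theta\le1$. For the other terms and large $T$, Lemma 6(iii) gives $\chi_TG\in\mathcal H_T^0$ and $\|\chi_TG\|_1\ge\|G\|_1-\eta\sqrt{C_1}\,T^d$. Represent the noise as $\mathrm dW=\chi_T\mathrm dW'+(1-\chi_T^2)^{1/2}\mathrm dW''$, with independent white noises $W',W''$. Then $\mathsf E[\Lambda_G(W)\mid W']=\Lambda_{\chi_TG}(W')$. Subadditivity and concavity of $y^\theta$ now give

$$\exp(\theta T^d\Psi_T)\le1+\exp\big\{\theta T^d(\Psi_T^0+\lambda\eta\sqrt{C_1})\big\}.$$

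Hence $\limsup\Psi_T\le\sup_T\Psi_T^0$. Conversely, independent priors on disjoint translates of $\Delta_{T'}$ are admissible by Lemma 6(ii), and $\mathsf EZ^\theta$ is multiplicative for them. Thus $\liminf\Psi_T\ge\Psi_{T'}^0$ for every $T'$. This proves the first assertion. It also exhibits $\Psi$ as a supremum of continuous functions.

Replacing $G$ by $\sqrt{v/v'}\,G$ proves (24).

For (25), the point mass at the constant $a=\lambda v(1+\rho)/\rho$ gives exactly the right side. For large $T$, choose $G_0\in\mathcal H_T^0$ with $\int G_0=0$ and $\min G_0<-a$. Then $b=\|a+G_0\|_1-aT^d>0$, and $\Lambda_{a+G_0}=\Lambda_a\Lambda_{G_0}$ with independent factors. Moving mass $y$ from $a$ to $a+G_0$ multiplies $\mathsf EZ^\theta$ by $\mathsf E(1-y+ye^{\lambda b}\Lambda_{G_0})^\theta$. The derivative of this factor at $y=0$ is $\theta(e^{\lambda b}-1)>0$. Add such perturbations to $a$ independently on the translates of $\Delta_T$ that tile a large cube. By Lemma 6(ii), this preserves the strict gain per unit volume. □

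**Lemma 11** Fix $T,v,\lambda,\rho$ and $\eta>0$. There is $c_0\in(0,1)$ with the following property. For every $M$ there are a partition of $\Delta_T$ into congruent cubes $A$ and a bounded continuous function $F\ge c_0$ of the variables $W(A)/\sqrt{|A|}$, such that $\mathsf EF<1$ and

$$\lambda\|G\|_1+\ln\mathsf E[\Lambda_GF^{-\rho}]\le T^d\Psi_T+\eta\qquad(G\in\mathcal H_T,\ \sup|G|\le M).$$

**Proof** For these $G$, the variables $Z_G=e^{\lambda\|G\|_1}\Lambda_G$ form a compact subset of $L_2(\mathsf P)$. Let $Z$ maximize $\mathsf EZ^\theta$ on its closed convex hull. Differentiate along the segment from $Z$ to $Z_G$, using monotone convergence. This gives $Z>0$ almost surely and $\mathsf E[Z_GZ^{\theta-1}]\le\mathsf EZ^\theta$. So $F_0=Z^\theta/\mathsf EZ^\theta$ has mean 1, and

$$\mathsf E[Z_GF_0^{-\rho}]\le(\mathsf EZ^\theta)^{1+\rho}\le e^{T^d\Psi_T}.$$

Truncate $F_0$ to an interval $[c,R]$. Its mean becomes at most $1+c$, and the last bound increases by at most $e^{\lambda MT^d}R^{-\rho}$. Approximate the result in $L_2(\mathsf P)$ by a continuous function, with values in $[c,R]$, of the noise in finitely many dyadic cells. The effect on $\mathsf E[Z_GF^{-\rho}]$ is uniformly small, because the $Z_G$ are bounded in $L_2(\mathsf P)$. Finally divide by $1+2c$. It suffices to take $c$ small in terms of $\rho$ and $\eta$, then $R$ large, and then the approximation close. □

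**Proof of Theorem 3(ii)** *Lower bound:* A *design* is a finite family of boxes $D\subset\overline{\mathbb H}$ with disjoint interiors. Each box carries a number $0<q_D\le\inf_Dq$, an integer $T_D$, a finitely supported $\pi_D$ on $\mathcal H_{T_D}^0$, and numbers $\lambda_D\ge0$ and $\theta_D\in[0,1]$.

Form $Z=Z_{\pi_D}$ with $v=q_D/\tau$ and $\lambda=\lambda_D$. Let $P_D$ be the joint law $\pi_D(G)\Lambda_G\,\mathrm d\mathsf P$, and put

$$\ell_0=\theta_D\ln Z-\ln\mathsf EZ^{\theta_D},\qquad \ell_1=\lambda_D\|G\|_1+(\theta_D-1)\ln Z-\ln\mathsf EZ^{\theta_D}.$$

Then $Q_D=e^{\ell_1}P_D$ is a probability, and its noise marginal is $e^{\ell_0}\mathsf P$. Attach to the design the triple

$$(m,e_0,e_1)=\sum_D2|D|T_D^{-d}\,\mathsf E_{Q_D}\big(\|G\|_1,\ell_0,\ell_1\big).$$

We first show that

$$m>1\ \text{ and }\ e_0<r\quad\Longrightarrow\quad\liminf k^{-1}\ln\beta_n\ge-e_1 .\tag{26}$$

Replace $q$ by $q_D$ on $D$. Fill $D$ with blocks of side $T_Dh$; their number is $(2|D|T_D^{-d}+o(1))k$. Put $g(x_B+hy)=\varepsilon G_B(y)$ with independent $G_B\sim\pi_D$, and extend $g$ as in §2. Let $\Lambda_{n,G}$ be the Poisson likelihood ratio on one block. For all real numbers $y_G$, the exponential formula gives

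$$\ln\mathsf E_0\prod_G\Lambda_{n,G}^{y_G}\to\frac{\tau}{2q_D}\Big(\Big\|\sum_Gy_GG\Big\|_2^2-\sum_Gy_G\|G\|_2^2\Big).$$

Thus $(\ln\Lambda_{n,G})_G$ converges in law to $(\ln\Lambda_G)_G$, with all exponential moments. Define the tilted law on each block by the formulas above, with $\Lambda_{n,G}$ in place of $\Lambda_G$. The first two moments of $\|G\|_1,\ell_0,\ell_1$ under it converge to those under $Q_D$. Under the product of the tilted laws, Chebyshev's inequality gives

$$\Big(\|g\|_1/\varepsilon,\ k^{-1}\sum_B\ell_0,\ k^{-1}\sum_B\ell_1\Big)\to(m,e_0,e_1)$$

in probability. Lemma 8(i), with $\Omega_n\subset\{g\in\mathcal G(\varepsilon)\}$, proves (26).

The set of triples is convex: take a common refinement of two designs, and cut each box into two slabs in the desired proportion. It contains $0$. Point masses $\pi_D$ give arbitrarily large $m$, with $e_0=0$ if $\theta_D=0$, and with $e_1=0$ if $\theta_D=1$.

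Let $e_*=\inf\{e_1:m>1,\ e_0<r\}$, which lies in $[0,\infty)$. We must show that $e_*\le I(\tau,r)$, and may assume $e_*>0$. Separate the set of triples from the open orthant $\{m>1,e_0<r,e_1<e_*\}$. The coefficient of $e_1$ is nonzero, because some triple has $m>1$ and $e_0<r$. So there are $\lambda,\rho\ge0$ such that

$$\lambda m-\rho e_0-e_1\le\lambda-\rho r-e_*\qquad\text{for every design.}\tag{27}$$

The zero triple forces $\lambda>0$. The triples with $e_1=0$ then force $\rho>0$.

Take $\lambda_D=\lambda$ and $\theta_D=\theta=1/(1+\rho)$. Then $\lambda\|G\|_1-\rho\ell_0-\ell_1=(1+\rho)\ln\mathsf EZ^\theta$ identically. Optimizing over $T_D$ and $\pi_D$ in (27), we obtain from Lemma 10

$$\sum_D2|D|\,\Psi(q_D/\tau,\lambda,\rho)\le\lambda-\rho r-e_* .$$

Use finer and finer dyadic grids on growing regions, keeping the boxes with $q_D=\inf_Dq>0$. Condition (A), lower semicontinuity and Fatou's lemma give

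$$\int_{\{q>0\}}\Psi(q/\tau,\lambda,\rho)\le\lambda-\rho r-e_* .$$

Hence $e_*\le I(\tau,r)$.

*Upper bound:* Fix $\lambda,\rho>0$ for which the integral in (3) is finite. Take the cubes of (11), and put

$$v_j=(1+\eta)q_j/\tau,\qquad\lambda'=\lambda/(1+\eta),\qquad\eta'=\eta\Big/\Big(1+\sum_j|Q_j|\Big).$$

Choose $T_j$ with $\Psi_{T_j}(v_j,\lambda',\rho)\le\Psi(v_j,\lambda',\rho)+\eta'$. Use blocks of side $T_jh$ in $Q_j$, and write $g(x_B+hy)=\varepsilon G_B(y)$. Apply Lemma 11 with $T_j,v_j,\lambda',\rho,\eta'$. Its constant $c_0$ can be taken common to all $j$, and does not depend on $M$. By (17), we can choose $M$ so that the number of bad blocks, multiplied by $\rho\ln(1/c_0)$, is at most $\eta k$. Let $F_j$ be the resulting functions.

The mean count in a cell $x_B+hA$ lies between $\bar\nu/(1+\eta)$ and $\bar\nu$, where $\bar\nu=2n(1+\eta)q_jh^d|A|\to\infty$. Let $N_*=\lceil\bar\nu+\bar\nu^{2/3}\rceil$. Complete the signs in the cell to a list of length $N_*$ by adding independent fair signs. If the cell has more than $N_*$ points, use $N_*$ new fair signs instead. Let $\zeta_A$ be the sum of the list divided by $\sqrt{N_*}$. Put $F_B=F_j((\zeta_A)_A)$ and $F_n=\prod_BF_B$.

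Under every symmetric density, the lists consist of independent fair signs. Since $\mathsf EF_j<1$, the central limit theorem shows that $F_n$ is an e-variable for large $n$.

Under $\mathsf P_g$ the cells are independent. On a good block, given the count in a cell, its observed signs are independent with mean $O(\varepsilon)$. The count divided by its mean tends to 1, and the count exceeds $N_*$ with probability $o(1)$. Therefore

$$\zeta_A-(v_j|A|)^{-1/2}\int_AG_B\Rightarrow N(0,1),$$

uniformly over good blocks. This agrees with the law of $W(A)/\sqrt{|A|}$ under $\Lambda_{G_B}\mathsf P$. For large $n$, Lemma 11 gives on good blocks

$$\ln\mathsf E_gF_B^{-\rho}\le-\lambda'\|G_B\|_1+T_j^d\big(\Psi(v_j,\lambda',\rho)+3\eta'\big).$$

On bad blocks we use $F_B\ge c_0$. Summing, and using (17) and (24), we get

$$k^{-1}\ln\mathsf E_gF_n^{-\rho}\le-\lambda'(1-\eta)+\int_{\{q>0\}}\Psi(q/\tau,\lambda,\rho)+7\eta .$$

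Insert this in (22), let $\eta\to0$, and optimize over $\lambda,\rho$. Together with $\beta_n\le1$, this gives $\limsup k^{-1}\ln\beta_n\le-I(\tau,r)$.

*The two inequalities for $I$:* Apply Lemma 9 with $\zeta\varepsilon$ in place of $\varepsilon$, for a small constant $\zeta>0$. By the Cauchy–Schwarz inequality, the corresponding $J(g)$ is at least $c/\zeta^2$ on $\mathcal G(\varepsilon)$. So $\mathsf E_g(F_n^*)^{-1}\le e^{-c'k}$ for some $c'>0$, and $I(\tau,r)\ge c'-r$.

The expression inside the brackets in (3) is upper semicontinuous in $(\lambda,\rho)$, by Fatou's lemma. By (25), it is everywhere strictly less than

$$\lambda-\rho r-\frac{\lambda^2(1+\rho)}{2\rho\tau}.$$

This function is at most $\tau/2$. For $r<\tau/2$ its maximum is $(\sqrt{\tau/2}-\sqrt r)^2$, and its superlevel sets at positive levels are compact in $(0,\infty)^2$. The strict inequality therefore passes to the supremum. □

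**Proof of Theorem 3(iii)** *Lower bound:* Approximate $q$ in $L_2$ on the cubes $Q_j$, and normalize. This gives a smooth odd $\psi$, supported in these cubes and their reflections, with $\|\psi\|_1=1$ and $1\le\int\psi^2/q\le1+C\eta$. For large $n$ we have $g=\varepsilon\psi\in\mathcal G(\varepsilon)$. Its likelihood ratio satisfies

$$\ln\mathsf E_0\Lambda^\theta=n\int\big(q^{1-\theta}(q+g)^\theta-q\big)\sim-\tfrac12\theta(1-\theta)\,n\varepsilon^2\int\psi^2/q\qquad(0<\theta<1).$$

Apply Lemma 8(ii), and let $\eta\to0$.

*Upper bound:* Use blocks of side $h$. On good blocks, the functions $g(x_B+h\,\cdot)/\varepsilon$ are equicontinuous by (5). So by (17), we can cut each block into a fixed number of cells $A$ such that $2\sum_A|\int_Ag|\ge(1-2\eta)\varepsilon$. Define the e-variable

$$F_n=\prod_A\frac12\Big[\prod_{Y_i\in A}(1+t\varepsilon\sigma_i)+\prod_{Y_i\in A}(1-t\varepsilon\sigma_i)\Big].$$

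Bound each bracket below by the term whose sign is that of $\int_Ag$. The exponential formula gives

$$\ln\mathsf E_gF_n^{-\rho}\le O(k)-\rho t(1-2\eta)n\varepsilon^2+\tfrac12(1+o(1))\rho(\rho+1)t^2n\varepsilon^2 .$$

Since $k=o(n\varepsilon^2)$, this is (23). □

**Proof of Remark 5** Each sequence $F_n$ above depends on $q$ only through finitely many dyadic cubes and numerical parameters, once we fix one choice of $\Gamma$ or $F_j$ for each parameter list. The parameters that depend on $q$ may be taken rational. For $\lambda$ and $\rho$ this holds because $\Psi$ increases in $\lambda$ and decreases in $\rho$. So countably many sequences $F_n^{(i)}$ suffice for all $q$. Each is an e-variable from some index on, and this index does not depend on $q$; set it equal to 1 before that index. Now use $F_n=\sum_{i\ge1}2^{-i}F_n^{(i)}$. For each fixed $i$, this changes the bound (22) by a constant factor only. □

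## §4. Proof of Theorem 4

Part (i) follows from the first two theorems, whose proofs apply along subsequences. Part (ii) uses the bounded differences inequality [18].

**Proof of Theorem 4(i)** Sufficiency is Theorem 3(iii). If $\tau_n\not\to\infty$, pass to a subsequence with $\tau_n\to\tau<\infty$.

If $\tau>0$, apply Theorem 3(ii) with $r=t^2\tau/2$. It gives $I(\tau,r)<(1-t)^2\tau/2$, so (4) fails.

If $\tau=0$, then $u_n^2=o(n\varepsilon^2)$. Pass to a further subsequence along which $u_n$ is bounded or tends to infinity. The function $\beta_n(\alpha,\varepsilon)$ is nonincreasing in both arguments. So Theorem 1 or Theorem 3(i) gives $-\ln\beta_n=O(1+u_n^2)=o(n\varepsilon^2)$, and again (4) fails. □

**Proof of Theorem 4(ii)** The level is at most $\alpha_n$ by sign invariance. Changing one observation changes $D_n$ by at most $4/n$. Hence each one-sided deviation of size $y$ from the mean has probability at most $e^{-ny^2/8}$. This holds both under $\mathsf P_g$ and for fair signs given the $Y_i$.

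Write $K_n=a_n^{-d}K(\cdot/a_n)$. Since $K$ is even,

$$f_n(x)-f_n(-x)=\frac1n\sum_i\sigma_i\big[K_n(x-Y_i)-K_n(x+Y_i)\big].$$

Under $\mathsf P_g$ the $Y_i$ lie in a fixed bounded set. By the Cauchy–Schwarz inequality and (BC), the conditional mean of $D_n$ under fair signs is at most $C(na_n^d)^{-1/2}=o(\varepsilon)$. The critical value is therefore at most $(2t+o(1))\varepsilon$.

Cover a neighbourhood of the support of $q$ by grid cubes of side $h$, and apply (5) on the concentric cubes of side $3h$. This gives

$$\|g-K_n*g\|_1\le C(a_n/h)^{\min(s,1)}(\|g\|_1+\varepsilon).$$

So $\mathsf E_gD_n\ge2\|K_n*g\|_1\ge(2-o(1))\varepsilon$, uniformly on $\mathcal G(\varepsilon)$. The type II error is thus at most $\exp\{-(1-t-o(1))^2n\varepsilon^2/2\}$. The hypotheses imply $\tau_n\to\infty$, and Theorem 3(iii) gives the matching lower bound. □
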